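# Piecewise deterministic generative models on singular data: exact time reversal and a dimension law

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models built on piecewise deterministic Markov processes (PDMPs) reverse a noising process by learning its backward jump rates. We show that these rates need not exist when the data have no density, and we determine what replaces them. For a PDMP with an invertible flow and a finite mean number of jumps, started from any law, we describe the reversal by an explicit hazard measure on each flow line. This measure can have atoms and a Cantor part.

Our main result is a dimension law for the backward jumps that no rate can produce. Suppose the forward process jumps at Borel rates on a $D$-dimensional space, with an analytic flow and locally invertible analytic jump maps. Then a trajectory contains at most $D$ such jumps, and a stationary trajectory contains none. For deterministic jump maps and data with densities on analytic manifolds, their number equals the dimension gained by noising.

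For the Zig-Zag process with positive flip rates, backward rates exist if and only if the data have a density. For arbitrary data and generic axes, once every coordinate has flipped, the number of jumps at atoms is within one of the local codimension of the data. Smoothing the data does not remove the difficulty. In dimension one, at fixed refreshment rate, horizon and estimation error, data of thickness $\delta$ can require $\Omega(1/\delta)$ evaluations of the learned rates. For bounded data, a flip rate proportional to $1/t$ makes the cost polylogarithmic in $1/\delta$.

## 1 Introduction

Diffusion models rest on the fact that a diffusion run backward is again a diffusion (Anderson, 1982; Song et al., 2021). Bertazzi et al. (2024) proposed to use a PDMP (Davis, 1993) as the noising process. They considered the Zig-Zag process (ZZP; Bierkens et al., 2019a), the Bouncy Particle Sampler (BPS; Bouchard-Côté et al., 2018) and Randomised Hamiltonian Monte Carlo (RHMC; Bou-Rabee and Sanz-Serna, 2017). Their backward process follows the reversed flow and jumps at a rate given by a ratio of densities. Related finite-speed models are studied by Duong et al. (2026).

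One of the motivations for these models is data that put mass on lower-dimensional sets. This is also the standard picture of real data, known as the manifold hypothesis. Gaussian noise gives such data a density at every positive time, so a diffusion model meets the singularity only at time zero (De Bortoli, 2022). A PDMP has a positive probability of making no jump, and it carries the singularity along for all time. What the backward process then looks like is the question of this paper.

Time reversal of processes with jumps has a long history. Getoor (1971) related the jump measures of Markov processes in duality, and Conforti and Léonard (2022) expressed the backward jump kernel through a balance equation. Stationary PDMPs were treated by Faggionato et al. (2009) and by Löpker and Palmowski (2013), under additional conditions on the stationary law. The latter work includes jumps forced by a boundary. Describing jump times by hazard measures is classical (Jacod, 1975; Gill and Johansen, 1990; Jacod and Skorokhod, 1996), and our reversal formula has the form of the reverse hazard for truncated data (Woodroofe, 1985). Our concern is when the backward hazard is singular, and how often.

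The paper makes four contributions.

1) We give the reversal of any PDMP with an invertible flow and a finite mean number of jumps, from any initial law, with a necessary and sufficient condition for a backward rate to exist (Theorem 1). The reversal formulas and the error bound of Bertazzi et al. (2024) need this condition, and fail without it (Example 1).

2) We prove a dimension law for rate-driven PDMPs with analytic flows and locally invertible analytic jump maps (Theorem 2). For every initial law, the number of jumps missed by the rate formula is at most the dimension of the state space. For initial laws with densities on analytic manifolds we obtain an exact count. In stationarity no jump is missed, and for this $C^1$ regularity suffices under a semicontinuity assumption (Theorem 3). No bracket condition is used.

3) For the ZZP we classify every backward jump for arbitrary data (Theorem 4). In generic axes, the jumps determine the local dimension of the data up to one. Among $k$-dimensional data of $\sigma$-finite Hausdorff measure, they detect exactly whether the manifold hypothesis holds.

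4) We give a total variation bound that is valid for singular data (Proposition 2). For the one-dimensional ZZP with fixed refreshment rate and horizon, we show that every sampler can need $\Omega(1/\delta)$ evaluations of an accurate ratio estimate on data of thickness $\delta$ (Theorem 5). A refreshment schedule removes this cost for bounded data in any dimension (Proposition 3).

## 2 Time reversal from an arbitrary initial law

### 2.1 Piecewise deterministic Markov processes

We write $\mathcal L(Y)$ for the law of $Y$, and $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. Manifolds may have countably many components, and densities on them refer to a smooth volume. A time horizon $T$ is fixed.

It is convenient to follow a PDMP through the label of its current flow line, which changes only at jumps.

**H1.** $(Z_t)_{t\in[0,T]}$ is a Markov process on a standard Borel space $\mathsf E$, of the form $Z_t=\varphi_t(L_t)$. The maps $\varphi_t$ are bijections of $\mathsf E$, jointly Borel in time and space, with $\varphi_0=\mathrm{id}$. The process $L$ is piecewise constant and right-continuous, and its number of jumps $N$ satisfies $\mathbb E[N]<\infty$.

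H1 allows jumps forced by a boundary, provided the flow extends invertibly beyond it. We denote the jump times by $\tau_1<\dots<\tau_N$, and set $\tau_0=0$, $\tau_{N+1}=\infty$ and $L^{(n)}=L_{\tau_n}$.

The noising processes used in generative modelling have more structure.

**H2.** $\mathsf E$ is a manifold of dimension $D$, and the $\varphi_t$ are diffeomorphisms, jointly $C^1$ in time and space. There are countably many kinds of jump, and kind $i$ occurs at a Borel rate $\lambda_i(t,z)$. At such a jump a variable $u$ is drawn from a density $g_i(t,z,\cdot)$ on a manifold $\mathsf U_i$ of dimension $m_i\ge0$. The new state $z'\neq z$ is the first component of $\Psi_i(z,u)$. Here $\Psi_i$ is a $C^1$ local diffeomorphism into $\mathsf E\times\mathsf U_i$, defined on an open subset of $\mathsf E\times\mathsf U_i$ that almost surely contains $(z,u)$, and $u\mapsto z'$ is an immersion.

**H3.** The manifolds, the flow and the maps $\Psi_i$ in H2 are real-analytic.

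Neither H2 nor H3 asks for any regularity of the rates. In the three examples below $z=(x,v)$, and the base distribution is $\pi\propto e^{-\psi}$ on $\mathbb R^d$.

**The Zig-Zag process.** Here $v\in\{-1,1\}^d$ and $\varphi_t(x,v)=(x+tv,v)$. The flip $R_i$ changes the sign of $v_i$ and occurs at rate $(v_i\partial_i\psi(x))_++\lambda_r$. H2 and H3 hold for every $\psi$, with $D=d$ and $m_i=0$.

**The Bouncy Particle Sampler.** The flow is again linear. Reflections of $v$ in $\nabla\psi(x)^\perp$ are involutions on $\{\nabla\psi\ne0\}$ and have $m_i=0$. A refreshment corresponds to the swap $\Psi(x,v,u)=(x,u,v)$. H2 holds if $\psi\in C^2$, and H3 holds if $\psi$ is analytic.

**Randomised Hamiltonian Monte Carlo.** The flow is Hamiltonian and all jumps are refreshments. H2 and H3 hold when $\pi$ is Gaussian.

### 2.2 The backward hazard

Each sojourn on a flow line has a label, a beginning and an end. Disintegrate their mean measure with respect to the label:
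$$
\mathbb E\sum_{n=0}^N\delta_{(L^{(n)},\tau_n,\tau_{n+1})}=\gamma(\mathrm d\ell)\,\kappa_\ell(\mathrm db,\mathrm de).
$$
The *occupancy* and the *inflow* of the line $\ell$ are
$$
p_\ell(t)=\kappa_\ell(b\le t<e),\qquad A_\ell(\mathrm dt)=\kappa_\ell(b\in\mathrm dt)\quad\text{on }(0,T].
$$
Thus $\mathcal L(L_t)(\mathrm d\ell)=p_\ell(t)\gamma(\mathrm d\ell)$, and $A=\gamma(\mathrm d\ell)A_\ell(\mathrm dt)$ is the mean measure of the points $(L^{(n)},\tau_n)$, $n\geq1$. Define the backward hazard $\overleftarrow\Lambda$ and the backward kernel $\overleftarrow Q$ by
$$
\overleftarrow\Lambda_\ell(\mathrm dt)=\frac{A_\ell(\mathrm dt)}{p_\ell(t)},\qquad
\mathbb E\sum_{n=1}^N\delta_{(L^{(n)},\tau_n,L^{(n-1)})}=A(\mathrm d\ell,\mathrm dt)\,\overleftarrow Q(t,\ell,\mathrm d\ell').\tag{1}
$$
We keep the forward clock throughout. The reversed process runs from $t=T$ down to $t=0$, and at a jump it moves from $L_t$ to $L_{t-}$.

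**Theorem 1.** *Assume H1. Then $p_\ell(t)>0$ for $A$-almost every $(\ell,t)$. In the filtration of the reversed process, its jump measure has compensator*
$$
\overleftarrow K(L_t;\mathrm dt,\mathrm d\ell')=\overleftarrow\Lambda_{L_t}(\mathrm dt)\,\overleftarrow Q(t,L_t,\mathrm d\ell').
$$
*This compensator and $\mathcal L(Z_T)$ determine the law of the reversed process. From $\ell$ at time $t$, it makes no jump in $(s,t]$ with probability*
$$
\exp\big(-\overleftarrow\Lambda^{\rm c}_\ell((s,t])\big)\prod_{s<r\le t}\big(1-\overleftarrow\Lambda_\ell(\{r\})\big),\tag{2}
$$
*where $\overleftarrow\Lambda^{\rm c}_\ell$ is the nonatomic part. The reversed process has a jump rate if and only if*
$$
A\ll\mathcal L(L_t)(\mathrm d\ell)\,\mathrm dt,\tag{3}
$$
*and the rate is then the Radon–Nikodym derivative in (3).*

The proof is in Appendix A.1. Under (3), the second identity in (1) becomes the balance equation of Conforti and Léonard (2022) used by Bertazzi et al. (2024).

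The Lebesgue decomposition of the hazard sorts the jumps into three *types*. We call the $n$-th jump

- **Poissonian** if $\tau_n$ belongs to the absolutely continuous part of $\overleftarrow\Lambda_{L^{(n)}}$;
- **scheduled** if $\tau_n$ is an atom of $\overleftarrow\Lambda_{L^{(n)}}$;
- **Cantor** if $\tau_n$ belongs to its singular continuous part.

Types are well defined almost surely (Lemma 1 in Appendix A.2), and they always refer to the reversed process. A scheduled jump happens with positive probability at a time fixed in advance by the current flow line. When that probability is one, it is a forced jump in the sense of Davis (1993). Condition (3) says that all jumps are Poissonian.

**Example 1.** Start the one-dimensional ZZP, with $\psi(x)=x^2/2$ and $\lambda_r>0$, from $X_0=0$ and a uniform velocity. The law of $Z_t$ has atoms at $(t,+1)$ and $(-t,-1)$, and a density inside the cone $|x|<t$. Flips send mass from the atom $(t,+1)$ to the point $(t,-1)$, which has no mass. So (3) fails, and the balance equation has no solution. The reversed particle must turn at the instant it reaches the edge of the cone.

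This process meets the assumptions of Propositions 1 and 2 and Theorem 1 of Bertazzi et al. (2024), which therefore need (3) as a further hypothesis. The omission affects the conclusion. For $t\le T$ the density inside the cone is bounded above, and it is bounded below by the contribution of paths with one flip. Their explicit backward rate, set to zero where it is undefined, is thus bounded. By Proposition 1 below, the resulting model outputs a law with a density, at distance $1$ from $\delta_0$ for every $T$. Their bound tends to zero as $T\to\infty$, because this ZZP is exponentially ergodic (Bierkens et al., 2019b).

## 3 The dimension law

The local dimension of a measure $\nu$ at $z$ is
$$
\dim(\nu,z)=\liminf_{r\to0}\frac{\log\nu(B(z,r))}{\log r}.
$$
For a random variable $Y$ we write $\dim Y=\dim(\mathcal L(Y),Y)$, which is itself random. A measure is *stratified* if it is a countable sum of measures, each with a density on an analytic submanifold. The submanifolds may have different dimensions, including zero. The local dimension is then almost everywhere the dimension of the stratum.

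**Theorem 2.** *Assume H1 and H2. The following hold almost surely.*

*(a) Under H3, for any initial law, at most $D$ jumps are not Poissonian.*

*(b) Under H3, suppose that $\mathcal L(Z_0)$ is stratified. Then $\mathcal L(Z_T)$ and the backward kernels are stratified, and there are no Cantor jumps. Let $i_n$ be the kind of the $n$-th jump, and let $k_n$ be the local dimension of $\overleftarrow Q(\tau_n,L^{(n)},\cdot)$ at $L^{(n-1)}$. Then $k_n\le m_{i_n}$ and*
$$
\dim Z_T-\dim Z_0=\#\{\text{scheduled jumps}\}+\sum_{n=1}^N(m_{i_n}-k_n).\tag{4}
$$

*(c) If all $m_i=0$, then for any initial law at least $\dim Z_T-\dim Z_0$ jumps are not Poissonian.*

The proof is in Appendix B. According to (4), the reversed process has two ways to lose a dimension: it can jump at a scheduled time, or draw its new state from a kernel of deficient dimension. Rates and kernels with densities provide neither.

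**Time reversal of ZZP.** Suppose the data have a density on a $k$-dimensional analytic submanifold of $\mathbb R^d$. Once every coordinate has flipped, $\dim Z_T=d$. The reversed path then has exactly $d-k$ scheduled flips, whatever the rates and the horizon.

**Time reversal of RHMC.** Take the same data, Gaussian velocities and a standard Gaussian $\pi$. The position has a density at almost every time, so the first refreshment raises the dimension from $k+d$ to $2d$. This jump is Poissonian. By (4), the last backward refreshment draws the velocity from a $k$-dimensional law. For $k<d$, no normalising flow represents that law exactly.

The bound in (a) does not depend on $T$, and this has a consequence for stationary processes. Write $\lambda=\sum_i\lambda_i$, and let $Q$ be the forward jump kernel.

**Theorem 3.** *Consider a time-homogeneous, non-explosive PDMP satisfying H2, started from a stationary law $\varpi$ with $\int\lambda\,\mathrm d\varpi<\infty$. Assume either H3, or that the $\lambda_i$ and $g_i$ are lower semicontinuous and $\lambda$ is locally bounded. Then every jump is Poissonian. Equivalently,*
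$$
a:=\int\varpi(\mathrm dz)\lambda(z)Q(z,\cdot)\ \ll\ \varpi,
$$
*and the reversed process has jump rate $\mathrm da/\mathrm d\varpi$.*

The proof is in Appendix B.3. For example, let a process switch among finitely many complete $C^1$ vector fields at positive continuous rates. Then the components of any stationary law in the different modes are mutually absolutely continuous. The bracket conditions of Bakhtin and Hurth (2012) and Benaïm et al. (2015), which give a Lebesgue density, are not needed here. The stationary law may well be singular.

For the ZZP we can go beyond stratified data. Let $X\sim\mu_\star$ and $i\notin S\subset\{1,\dots,d\}$. We call $X_i$ Poissonian, scheduled or Cantor *given* $X_S$ if it falls in the absolutely continuous, atomic or singular continuous part of its conditional law given $X_S$.

**Theorem 4.** *Consider a Zig-Zag process with locally bounded Borel flip rates and $\mathbb E[N]<\infty$, whose initial position has an arbitrary law $\mu_\star$.*

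*(a) Almost surely, every flip that is not the first of its coordinate is Poissonian. The first flip of coordinate $i$ has the type of $X_{0,i}$ given $X_{0,S}$, where $S$ is the set of the other coordinates that have not yet flipped.*

*(b) If the flip rates are positive, the reversed process has a jump rate if and only if $\mu_\star$ has a Lebesgue density.*

*(c) Let $\mu_\star$ be the image of an arbitrary law $\mu$ under an orthogonal matrix $O$, and put $s=\dim X_0$. For Haar-almost every $O$, the following hold almost surely on the event that every coordinate flips before $T$.*

1. *The number of scheduled flips lies in $[d-s-1,\,d-s]$.*
2. *If $s$ is not an integer, there are exactly $\lfloor d-s\rfloor$ scheduled flips and exactly one Cantor flip.*
3. *Let $1\le k<d$. Suppose $\mu\ll\mathcal H^k$ and $\mu$ is carried by a set of $\sigma$-finite Hausdorff measure $\mathcal H^k$. If $X_0$ is in the rectifiable part of $\mu_\star$, there are exactly $d-k$ scheduled flips and no Cantor flip. If $X_0$ is in the purely unrectifiable part, there is a Cantor flip.*

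The proof is in Appendix C. The rectifiable part is the part carried by countably many $C^1$ submanifolds of dimension $k$. So for the data in (c)(3), with positive flip rates and generic axes, rates and scheduled flips describe the reversal exactly when the manifold hypothesis holds.

## 4 Consequences for generative models

### 4.1 Error bounds in total variation distance

We first record what a model driven by rates cannot do, however it is trained.

**Proposition 1.** *A non-explosive PDMP satisfying H2 maps an initial law with a density to a law with a density.*

With a Gaussian base distribution, the three learned backward processes of Bertazzi et al. (2024) are of this form. Their total variation error is therefore at least the mass of the singular part of $\mu_\star$.

Now consider a model with finite hazard measures $\widehat\Lambda_\ell$, whose atoms have size at most one, and with kernel $\widehat Q$. It starts from $\widehat Z_T$ and runs backward as in (2). Put $\widehat K(\ell;\mathrm dt,\mathrm d\ell')=\widehat\Lambda_\ell(\mathrm dt)\widehat Q(t,\ell,\mathrm d\ell')$.

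**Proposition 2.** *Assume H1, and that the model is non-explosive from every starting point. Then*
$$
\|\mathcal L(Z_0)-\mathcal L(\widehat Z_0)\|_{\rm TV}\le\|\mathcal L(Z_T)-\mathcal L(\widehat Z_T)\|_{\rm TV}
+\mathbb E\int_{(0,T]\times\mathsf E}\big|\overleftarrow K-\widehat K\big|(L_t;\mathrm dt,\mathrm d\ell').\tag{5}
$$

This is a version of the error bound of Bertazzi et al. (2024) that holds for every data distribution. Bounds in terms of compensators go back to Kabanov and Liptser (1983). Short proofs of both propositions are in Appendix D.1.

### 4.2 Simulating the backward process

One may hope to avoid scheduled jumps by thickening the data to a small width $\delta$. Backward rates then exist. But each atom of the hazard becomes a spike of width $\delta$, and the sampler has to find it.

When the ZZP has a density $f_t$, its backward rates are $r_i\cdot(\lambda_i\circ R_i)$, where $r_i=(f_t\circ R_i)/f_t$. For an estimate $\hat r$ of these ratios, the last term of (5) is
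$$
\mathcal E(\hat r)=\sum_{i=1}^d\int\mathbb E\big[|\hat r_i-r_i|(t,Z_t)\,\lambda_i(t,R_iZ_t)\big]\,\mathrm dt,
$$
where the integral is over the time interval on which the model runs.

**Theorem 5.** *Consider the ZZP with $d=1$, $\psi(x)=x^2/2$, $\lambda_r>0$ and an independent uniform initial velocity. For all $T,\varepsilon>0$ there is an integer $n$ with the following property. Let $\delta\le1/(2n)$, and take any randomised algorithm that accesses the data only through at most $q$ adaptive evaluations of $\hat r$. Then there are a law $\mu_\star$, uniform on $n$ intervals of length $\delta$ in $[0,1]$, and an estimate with $\mathcal E(\hat r)\le\varepsilon$, for which the output $\widehat X$ satisfies*
$$
\|\mu_\star-\mathcal L(\widehat X)\|_{\rm TV}\ge1-2n\delta(2q+1).
$$

The proof is in Appendix D.2. The theorem covers splitting schemes, thinning and all adaptive variants. In contrast, Gaussian noise of size $\varepsilon\delta$ changes these laws by $O(\varepsilon)$ in total variation. At fixed accuracy, diffusion models with accurate scores therefore sample them with polylogarithmically many evaluations in $1/\delta$ (Benton et al., 2024; see also Chen et al., 2026).

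Theorem 4(a) suggests a remedy. Only first flips can be singular, and there are no first flips if the flip rate is not integrable at $0$. Fix an integer $\alpha\ge1$ and let each velocity flip independently at rate $\alpha/t$. More precisely, $V$ is a stationary chain with flip rate $\alpha$ in the time $\log t$, independent of $X_0$, and $X_t=X_0+\int_0^tV_s\,\mathrm ds$. This is the random flight of the Euler–Poisson–Darboux equation (Garra and Orsingher, 2016).

**Proposition 3.** *Let $\mu_\star$ be any law on $[-1,1]^d$, and let $0<\delta<T$. Draw $\widehat Z_T$ from the law that this process has at time $T$ when $X_0=0$. Run it backward to time $\delta$ with flip rates $(\alpha/t)\min(\hat r_i,3)$, where $\hat r_i\geq0$. Thinning simulates this exactly, with $3d\alpha\log(T/\delta)$ evaluations of $\hat r$ on average. Moreover $|X_\delta-X_0|_\infty\le\delta$, and*
$$
\|\mathcal L(X_\delta)-\mathcal L(\widehat X_\delta)\|_{\rm TV}\le\frac{d\alpha}{T}+d\alpha e^{-\alpha/4}\log\frac T\delta+\mathcal E(\hat r).
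$$

The proof is in Appendix D.3. The first two terms are at most $\varepsilon$ each for $T=d\alpha/\varepsilon$ and $\alpha$ of order $\log(d/\varepsilon)+\log\log(1/\delta)$. Thinning against a bound proportional to $1/t$ is familiar from discrete diffusion models (Chen and Ying, 2024).

## 5 Discussion and conclusions

For the analytic PDMPs considered here, the rate formula misses at most $D$ jumps of a trajectory. Together with singular kernels, these are the jumps that bring a sample onto a lower-dimensional set. A generative model can represent them through hazard measures, or avoid them by using infinitely many forward jumps near time zero.

Several questions remain open. We have given no training procedure or statistical guarantee for the atoms of the hazard, and we report no experiments. The bound (5) is small only if the atoms are located exactly, so a stability theory in Wasserstein distance would be needed in practice. The rectifiability criterion assumes $\sigma$-finite Hausdorff measure. Finally, flows whose lines merge are outside H1.

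# Appendix

Appendix A proves the reversal formula and defines the three types. Appendix B proves the dimension law and its stationary consequence. Appendix C treats the ZZP, and Appendix D proves the results of Section 4.

## A The backward hazard

### A.1 Proof of Theorem 1

*Positivity.* Each $p_\ell$ is right-continuous. For rational $c$, let $\kappa_\ell^c$ be the restriction of $\kappa_\ell$ to $\{b<c<e\}$. For $t<c$ we have $p_\ell(t)\ge\kappa^c_\ell(b\le t)$. The distribution function of a finite measure on $\mathbb R$ is positive almost everywhere for that measure, so $p_\ell(b)>0$ for $\kappa^c_\ell$-almost every $b$. The sets $\{b<c<e\}$ cover $\{b<e\}$. Hence $p>0$ $A$-almost everywhere.

*The compensator.* The predictable $\sigma$-field of the reversed process is generated by the sets $F\times(0,u]$ with $F\in\sigma(L_r:r\ge u)$. The proposed compensator is predictable, because $L_t$ is the left limit of the reversed process. It remains to show that, for such $F$ and $u$ and every bounded Borel $G\ge0$,
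$$
\mathbb E\Big[1_F\sum_{0<\tau_n\le u}G(L^{(n-1)})\Big]=\mathbb E\Big[1_F\int_{(0,u]}\overleftarrow QG(t,L_t)\,\overleftarrow\Lambda_{L_t}(\mathrm dt)\Big].\tag{6}
$$

The mean measure of the sojourns weighted by $1_F$ has the form $\gamma(\mathrm d\ell)\kappa_\ell^F$, with $\kappa^F_\ell\le\kappa_\ell$. Put $p^F_\ell(t)=\kappa^F_\ell(b\le t<e)$ and $h(\ell,t)=p^F_\ell(t)/p_\ell(t)\in[0,1]$, with $0/0=0$. For each fixed $r\le u$, the Markov property gives
$$
\mathbb P(F\mid L_s,\ s\le r)=\mathbb P(F\mid L_r)=h(L_r,r).
$$
Round $\tau_n$ up to a multiple $\tau_n^j$ of $2^{-j}u$. The jumps in a cell of this grid are known at its right endpoint. So the left side of (6) equals
$$
\mathbb E\sum_{0<\tau_n\le u}G(L^{(n-1)})\,h(L_{\tau_n^j},\tau^j_n).
$$
As $j\to\infty$, $\tau_n^j$ decreases to $\tau_n$, and $L_{\tau^j_n}=L^{(n)}$ eventually. The function $h(\ell,\cdot)$ is right-continuous wherever $p_\ell>0$. By positivity and dominated convergence, the expression tends to
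$$
\mathbb E\sum_{0<\tau_n\le u}G(L^{(n-1)})\,h(L^{(n)},\tau_n)=\int\gamma(\mathrm d\ell)\int_{(0,u]}p^F_\ell(t)\,\overleftarrow QG(t,\ell)\,\overleftarrow\Lambda_\ell(\mathrm dt).
$$
Splitting the right side of (6) into sojourns and applying Fubini's theorem gives the same quantity. This proves (6).

*Conclusion.* The initial state and the compensator in the natural filtration determine the law of a marked point process, and its conditional survival functions are the product integrals (2) (Jacod, 1975). Since $p>0$ $A$-almost everywhere, (3) holds exactly when $\overleftarrow\Lambda_\ell\ll\mathrm dt$ for almost every $\ell$, and the density is then the stated derivative. Conversely, suppose the reversed process has a rate. Taking the mean of its compensator shows that $A$ has that rate as its density in (3). $\square$

### A.2 The three types

Let $\mathsf Y$ be standard Borel. The *sections* of $B\subset\mathsf Y\times\mathbb R$ are the sets $\{t:(y,t)\in B\}$. A null section is one of zero Lebesgue measure.

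**Lemma 1.** *Let $\nu$ be a $\sigma$-finite measure on $\mathsf Y\times\mathbb R$. There is a Borel partition $\mathsf P,\mathsf S,\mathsf C$ of $\mathsf Y\times\mathbb R$, unique up to $\nu$-null sets, such that:*

1. *$\nu|_{\mathsf P}$ charges no Borel set with null sections;*
2. *$\mathsf S$ has countable sections;*
3. *$\mathsf C$ has null sections, and $\nu|_{\mathsf C}$ charges no Borel set with countable sections.*

*These sets carry the absolutely continuous, atomic and singular continuous parts of the conditional measures $\nu_y$. The same partition works for every $\nu'\ll\nu$.*

*Proof.* The three properties depend only on null sets, so we may take $\nu$ finite. Let $\mathsf S=\{(y,t):\nu_y(\{t\})>0\}$. Let $\mathsf S\cup\mathsf C$ be the set where $j\,\nu_y([t-1/j,t+1/j])\to\infty$ as $j\to\infty$. By the differentiation theorem, its sections are null and carry the singular parts of the $\nu_y$. This gives existence. Uniqueness and the last assertion follow directly from the three properties. $\square$

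The type of the $n$-th jump is given by the set that contains $(L^{(n)},\tau_n)$ for $\nu=A$. By the last assertion, which we call *locality*, the type can be computed from the law of this pair on any event. It can also be computed from any measure that dominates that law.

## B Proof of the dimension law

Local dimension has a similar property. By the Besicovitch differentiation theorem, locally finite measures satisfy
$$
\nu'\ll\nu\quad\Longrightarrow\quad\dim(\nu',\cdot)=\dim(\nu,\cdot)\quad\nu'\text{-almost everywhere}.\tag{7}
$$
We may therefore split the probability space into countably many events, and compute types and dimensions on each one separately.

### B.1 Ranks

Differentiating the state with respect to the jump times is the device used for existence of densities by Bakhtin and Hurth (2012) and Benaïm et al. (2015). We follow the rank of this derivative one jump at a time.

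Suppose that $Z_0$ has a density on a submanifold $\mathsf M$, possibly a single point. Fix the kinds $i_1,\dots,i_n$ of the first $n$ jumps. On the corresponding event, the parameter
$$
\omega=(Z_0,\tau_1,u_1,\dots,\tau_n,u_n)
$$
has a density on an open subset of $\mathsf M\times\prod_j(\mathbb R\times\mathsf U_{i_j})$. The labels are $C^1$ functions of $\omega$, and they are analytic under H3. Let $r_n$, $\rho_n$ and $\sigma_n$ be the ranks of the derivatives of
$$
L^{(n)},\qquad(L^{(n)},\tau_n),\qquad(L^{(n-1)},L^{(n)},\tau_n),
$$
respectively. In particular $r_0=\dim\mathsf M$.

**Lemma 2.** *At every parameter,*
$$
\sigma_n=r_{n-1}+1+m_{i_n},\qquad\rho_n\ge r_{n-1}+1,\qquad\rho_n-r_n\in\{0,1\}.
$$
*Hence $r_n\ge r_{n-1}$, and $r_n\ge r_{n-1}+1$ whenever $\rho_n=r_n$.*

*Proof.* The label $L^{(n-1)}$ does not depend on $\tau_n$ or $u_n$. So $(L^{(n-1)},\tau_n,u_n)$ has rank $r_{n-1}+1+m_{i_n}$. Since $u\mapsto z'$ is an immersion, replacing $u_n$ by $L^{(n)}$ preserves this rank, which gives $\sigma_n$.

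Let $u_n'$ be the second component of $\Psi_{i_n}$ at the jump. The map $(L^{(n-1)},\tau_n,u_n)\mapsto(L^{(n)},\tau_n,u'_n)$ is a local diffeomorphism. Dropping $u'_n$ lowers the rank by at most $m_{i_n}$, and then dropping $\tau_n$ lowers it by at most one. $\square$

**Lemma 3.** *Let $\omega$ have a density on a manifold, and let $F,G$ be $C^1$ maps into manifolds. Restrict to an open set on which $G$ and $(F,G)$ have constant ranks $a$ and $b$. Then the law of $G(\omega)$ is a countable sum of measures with densities on $a$-dimensional submanifolds. The same holds for the conditional law of $F(\omega)$ given $G(\omega)$, with dimension $b-a$. The submanifolds are analytic if the maps are.*

*Proof.* Apply the constant rank theorem twice. We obtain countably many open sets that cover the domain, on each of which $(F,G)$ is a submersion onto a $b$-dimensional submanifold $\Sigma$, and the second coordinate is a submersion from $\Sigma$ onto an $a$-dimensional submanifold. By Fubini's theorem in adapted charts, a submersion maps densities to densities and gives conditional densities on its fibres. The fibres in $\Sigma$ have dimension $b-a$, and the first coordinate embeds them. Summing over the pieces mixes countably many conditional laws. $\square$

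Take $F=\tau_n$ and $G=L^{(n)}$. At almost every parameter near which $r_n$ and $\rho_n$ are constant, locality gives
$$
\text{the $n$-th jump is Poissonian if }\rho_n=r_n+1,\text{ and scheduled if }\rho_n=r_n.\tag{8}
$$

### B.2 Proof of Theorem 2

*(b)* Work on one stratum of $\mathcal L(Z_0)$ and one sequence of kinds at a time. The rank of an analytic map is locally constant outside a closed null set. So (8) applies almost surely, and there are no Cantor jumps. By Lemma 3 and (7), $\mathcal L(Z_T)$ is stratified, $\dim Z_T=r_N$ and $\dim Z_0=r_0$.

The kernel $\overleftarrow Q$ is a countable mixture of the conditional laws of $L^{(n-1)}$ given $(L^{(n)},\tau_n)$ on these pieces. By Lemma 3 it is stratified, with $k_n=\sigma_n-\rho_n$. Lemma 2 now gives
$$
m_{i_n}-k_n=\rho_n-r_{n-1}-1\ge0.
$$
By (8), $r_n=\rho_n-1+1_{\{n\text{-th jump scheduled}\}}$. Therefore
$$
r_n-r_{n-1}=1_{\{n\text{-th jump scheduled}\}}+m_{i_n}-k_n.
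$$
Summing over $n$ proves (4).

*(a)* Compute all ranks with $Z_0$ held fixed, so that $r_0=0$. The event $G_n=\{N\ge n,\ \rho_n=r_n+1\}$ is Borel in $Z_0$ and the other parameters. Let $B$ be a Borel set with null sections. Given $Z_0=z$, (8) shows that $(L^{(n)},\tau_n)\notin B$ almost surely on $G_n$. Integrating over $z$ gives the same conclusion for the original initial law.

Now take $B=\mathsf S\cup\mathsf C$ from the partition associated with $A$. It follows that the $n$-th jump is Poissonian on $G_n$. By Lemma 2, every jump outside its event $G_n$ raises the nondecreasing sequence $r_n\le D$. There are at most $D$ of them.

*(c)* Let $s_n=\dim L^{(n)}$ and $s_n'=\dim(L^{(n)},\tau_n)$ on $\{N\ge n\}$. Since the forward process jumps at a rate,
$$
\mathcal L(L^{(n-1)},\tau_n)\ll\mathcal L(L^{(n-1)})\otimes\mathrm{Leb}.
$$
Taking the product with Lebesgue measure adds one to the local dimension. For each kind of jump, $(L^{(n-1)},\tau_n)\mapsto(L^{(n)},\tau_n)$ is a local diffeomorphism. So (7) gives $s'_n=s_{n-1}+1$.

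A projection does not increase local dimension, so $s_n\le s_{n-1}+1$. On the event that the jump is Poissonian, the law of $(L^{(n)},\tau_n)$ is dominated by $\mathcal L(L^{(n)})\otimes\mathrm{Leb}$. There $s'_n=s_n+1$, and hence $s_n=s_{n-1}$. Finally $s_N=\dim Z_T$ by (7). $\square$

### B.3 Proof of Theorem 3

Run the process on $[0,\infty)$. By locality, types do not depend on the horizon. In the coordinates $(t,z)$ the inflow is $\mathrm dt\otimes a$. Time shifts preserve this measure and map flow lines to flow lines. By uniqueness in Lemma 1, its non-Poissonian part is shift-invariant, so it equals $\mathrm dt\otimes a|_B$ for some Borel $B\subset\mathsf E$.

The non-Poissonian jumps are thus the jumps that land in $B$. They form a stationary point process, which is almost surely either empty or infinite. It suffices to show that it is finite. Under H3 this is Theorem 2(a).

Under the other assumption, compute ranks with $Z_0$ held fixed, and let $r_\infty=\sup_nr_n\le D$. Let $\theta_t$ be the time shift on paths, together with their kinds and auxiliary variables. The rank $r_\infty\circ\theta_t$ uses only the parameters after time $t$, so $r_\infty\circ\theta_t\le r_\infty$. The two variables have the same law, and are therefore almost surely equal.

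Put $h(z)=\mathbb E_z[r_\infty]$. Then $h(Z_t)$ is the conditional expectation of $r_\infty$ given the past at time $t$. It is a bounded martingale with constant second moment, so it is constant in time. Hence $r_\infty=h(Z_0)$ almost surely.

Fix a typical $z$. The parameters at which all the jump maps are defined and all the factors $\lambda_{i_j}g_{i_j}$ are positive form an open set. The density of $\omega$ is positive on it, because $\lambda$ is locally bounded. Rank is lower semicontinuous, so the subset where $r_n>h(z)$ is open. It has probability zero, and is therefore empty.

For all but finitely many jumps we have $r_{n-1}=h(z)$. At such a parameter, lower semicontinuity and Lemma 2 force $r_n=h(z)$ and $\rho_n=h(z)+1$ on a whole neighbourhood. By (8) the jump is Poissonian given $Z_0=z$. Integrating over $z$, as in the proof of Theorem 2(a), completes the argument. The formula for the rate follows from (3). $\square$

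## C Proof of Theorem 4

*(a)* The label is $(Y,V)$ with $Y=X_t-tV_t$. A flip of coordinate $j$ at time $\tau$ adds $\pm2\tau$ to $Y_j$. Fix the initial velocity and the coordinates of the first $n$ flips. Let $i$ be the coordinate of the $n$-th flip, and $S$ the set of coordinates that have still not flipped after it. Given $X_0$, the vector $(\tau_1,\dots,\tau_n)$ has a density on this event. After the $n$-th flip, $Y_S=X_{0,S}$.

Suppose that $i$ has flipped before. For fixed $X_0$, the affine map $(\tau_1,\dots,\tau_n)\mapsto(Y_{S^c},\tau_n)$ is onto. So $(Y_{S^c},\tau_n)$ has a conditional density, and $(Y,\tau_n)$ almost surely avoids any given Borel set with null sections. The flip is Poissonian.

Suppose instead that this is the first flip of $i$. The affine map to $Y_{S^c}$ is still onto, so
$$
\mathcal L(X_{0,S},X_{0,i},Y_{S^c})\ll\mathcal L(X_{0,S},X_{0,i})\otimes\mathrm{Leb}.
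$$
For the product measure, Fubini's theorem shows that the type of $X_{0,i}$ given $(X_{0,S},Y_{S^c})$ is its type given $X_{0,S}$. Locality transfers this to the actual law. Finally $\tau_n=\pm(Y_i-X_{0,i})/2$. Given the label, this is an affine bijection of $X_{0,i}$, and it preserves the type.

*(b)* For an ordering $i_1,\dots,i_d$ of the coordinates, call *step $j$* the type of $X_{0,i_j}$ given $X_{0,i_1},\dots,X_{0,i_{j-1}}$. By locality and Fubini's theorem, for every Borel set $B$,
$$
\text{steps }1,\dots,j\text{ are a.s. Poissonian on }B\iff\text{the marginal of }\mu_\star|_B\text{ on }i_1,\dots,i_j\text{ has a density}.\tag{9}
$$
If the coordinates are listed from the latest first flip to the earliest, then by (a) the steps are the types of the first flips.

If $\mu_\star$ has a density, all steps in all orderings are Poissonian. If it does not, fix any ordering. By (9), some step is non-Poissonian with positive probability. Since the rates are positive, this ordering is realised before $T$ with positive probability given $X_0$.

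*(c)* There are finitely many orderings, so we fix one. Rotating the data amounts to taking coordinates in a Haar-distributed frame $e_1,\dots,e_d$. Let $P_m$ be the projection onto the span of $e_1,\dots,e_m$. For $1\le m<d$ we use three facts from Mattila (1995).

- **(G1)** (Theorems 9.7 and 10.7.) Let $\nu$ be finite and compactly supported, with $\iint|x-y|^{-\beta}\,\mathrm d\nu\,\mathrm d\nu<\infty$ for some $\beta\in(m,d)$. For almost every frame, $P_m\nu$ has a density. Almost all conditional measures on the fibres of $P_m$ have finite $(\beta-m)$-energy, and hence no atoms.
- **(G2)** (Lemma 3.11.) $\mathbb P(|P_mx|\le r)\le C(r/|x|)^m$.
- **(G3)** (Theorem 18.1, due to Besicovitch and Federer.) If $B$ is a purely $m$-unrectifiable Borel set with $\mathcal H^m(B)<\infty$, then $P_mB$ is Lebesgue-null for almost every frame.

Recall that $s\le d$ almost surely. We prove three claims, each valid for almost every frame.

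*Claim 1: step $j$ is Poissonian where $j<s$.* The set $\{s>m\}$ is a countable union of bounded Borel sets on each of which $\mu(B(x,r))\le Cr^{\beta'}$ for all $r$ and some $\beta'>m$. The restriction of $\mu$ to each of them satisfies the hypothesis of (G1). Take $m=j$ and use (9).

*Claim 2: step $j$ is not scheduled where $j-1<s$.* Use the same pieces with $m=j-1$. The conditional measures on the fibres of $P_{j-1}$ have no atoms. For $j=1$ this just says that $\mu$ has no atoms in $\{s>0\}$. Two independent points drawn from such a conditional measure are almost surely distinct. Given $e_1,\dots,e_{j-1}$, the vector $e_j$ is uniform on the unit sphere of their orthogonal complement, so it almost surely separates the two points. By Fubini's theorem, the conditional law of the $j$-th coordinate has no atoms.

*Claim 3: step $j$ is scheduled where $j-1>s$.* This is the almost sure injectivity argument of Barański et al. (2020). Let $m=j-1$. On $\{s<m\}$ we have $\limsup_{r\to0}r^{-m}\mu(B(x,r))=\infty$, so the Vitali covering lemma gives $\mathcal H^m(\{s<m\})=0$. Choose a $\sigma$-compact subset $\Gamma$ of full measure in this set.

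Fix $x$ and $\eta>0$. Cover $\Gamma\setminus B(x,\eta)$ by balls centred in it, with $\sum r_l^m$ arbitrarily small, and apply (G2) to each ball. Letting $\eta\to0$, we find that almost surely no other point of $\Gamma$ has the same projection as $x$. By Fubini's theorem, $P_m$ is injective on a Borel subset of $\Gamma$ of full measure. On that subset the $j$-th coordinate is a function of the previous ones, which proves the claim.

Claims 2 and 3 show that the number of scheduled steps lies between $d-\lfloor s\rfloor-1$ and $d-\lceil s\rceil$. This proves (1), and the count in (2).

Suppose $s$ is not an integer, and let $j=\lceil s\rceil$. The earlier steps are Poissonian and the later ones are scheduled. Step $j$ is not scheduled, by Claim 2. It is not Poissonian either, by (9), because $\{s<j\}$ is $\mathcal H^j$-null and so has a null projection. It is therefore Cantor, which proves (2).

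For (3), consider first a $C^1$ submanifold of dimension $k$. By Fubini's theorem, for almost every frame $P_k$ is invertible on the tangent space at $\mu$-almost every point of it. Up to a null set, the submanifold is then a countable union of graphs over $P_k\mathbb R^d$, on each of which the projection of $\mu$ has a density. The first $k$ steps are Poissonian and the others are scheduled.

On the purely unrectifiable part, $s\ge k$ almost surely, since $\mu\ll\mathcal H^k$. The first $k-1$ steps are Poissonian, and step $k$ is not scheduled. By (G3) and (9) it is not Poissonian, so it is Cantor. $\square$

## D Proofs for Section 4

### D.1 Proofs of Propositions 1 and 2

*Proposition 1.* Fix the number, the kinds and the times of the jumps. The map
$$
(Z_0,u_1,\dots,u_n)\mapsto(Z_T,u'_1,\dots,u'_n)
$$
is a composition of local diffeomorphisms. So the parameters that lead to a given null set of final states form a null set. The variables $(Z_0,\tau_1,u_1,\dots,\tau_n,u_n)$ have a joint density. Integrate over the times, and sum over the number and the kinds of jumps. $\square$

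*Proposition 2.* We may assume that the right side of (5) is finite. Together with $\mathbb E[N]<\infty$, this makes all the terms below integrable. Fix a Borel set $B$, and let $w(t,\ell)\in[0,1]$ be the probability that the model, started from the label $\ell$ at time $t$, ends in $B$. Conditioning on its first jump and using (2) shows that $w(\cdot,\ell)$ is right-continuous and of finite variation, with
$$
w(\mathrm dt,\ell)=\int_{\mathsf E}\big[w(t-,\ell')-w(t-,\ell)\big]\widehat K(\ell;\mathrm dt,\mathrm d\ell').
$$
Along a path of the true process,
$$
w(T,L_T)-1_B(L_0)=\int_{(0,T]}w(\mathrm dt,L_t)-\sum_{n=1}^N\big[w(\tau_n-,L^{(n-1)})-w(\tau_n-,L^{(n)})\big].
$$
By Theorem 1, the mean of the right side is
$$
\mathbb E\int\big[w(t-,\ell')-w(t-,L_t)\big]\,(\widehat K-\overleftarrow K)(L_t;\mathrm dt,\mathrm d\ell').
$$
The bracket is at most one in absolute value. Also, $\mathbb E[w(T,L_T)]$ differs from $\mathbb P(\widehat Z_0\in B)$ by at most the first term of (5). $\square$

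### D.2 Proof of Theorem 5

As in Xun and Price (2026), we compare the algorithm's run with a run on an oracle that carries no information about the data. Constants may depend on $T$ and $\lambda_r$, but not on $n$, $\delta$ or $\vartheta$. For $\vartheta\in[0,1/(2n)]$, let the data density be
$$
\varrho_\vartheta=\frac1{n\delta}\sum_{j=0}^{n-1}1_{(j/n+\vartheta,\ j/n+\vartheta+\delta)}.
$$
It gives mass $1/n$ to each cell $[j/n,(j+1)/n]$. Hence the primitive of $\varrho_\vartheta-1_{[0,1]}$ is bounded by $1/n$.

*The forward density.* The density $f$ vanishes almost everywhere outside $\Omega=\{(t,x,v):0<t\le T,\ -t<x<1+t\}$. Write $f=f^0+f^1$, according to whether the path has no flip or at least one:
$$
f^0_t(x,v)=\varrho_\vartheta(x-tv)\,W_0,\qquad f^1_t(x,v)=\sum_{m\ge1}\int_{0<\tau_1<\dots<\tau_m<t}\varrho_\vartheta(y(\tau))\,W_m(\tau)\,\mathrm d\tau .
$$
Here $y(\tau)$ is the starting point of the path that flips at the times $\tau$ and ends at $(x,v)$. The weight along that path is $W_m=\frac12\prod_j\lambda(Z_{\tau_j-})\exp(-\int_0^t\lambda(Z_s)\,\mathrm ds)$.

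As a function of $\tau_1$, $y$ is affine with slope $\pm2$. On $\Omega$, both $W_m$ and its Lipschitz constant in $\tau_1$ are at most $C^m$. Let $\bar f$ be the function $f^1$ for the data density $1_{[0,1]}$. Integrating by parts in $\tau_1$ gives
$$
|f^1-\bar f|\le\frac{C'}n\sum_{m\ge1}\frac{C^mT^{m-1}}{(m-1)!}=:\frac{C_1}n.
$$
The function $\bar f$ is bounded, and the term $m=1$ gives
$$
\bar f_t(x,v)\ge c\,\mathrm{Leb}\big([x-t,x+t]\cap[0,1]\big).\tag{10}
$$

*The estimate.* Let $R$ be the flip. Set $\hat f=f^0+\bar f+C_1/n$ and $\hat r=(\hat f\circ R)/\hat f$. Then $0\le\hat f-f\le2C_1/n$, and on $\Omega$
$$
\frac{\hat f-f}{\hat f}\le\eta_n:=\min\Big(1,\frac{2C_1}{n\bar f}\Big).
$$
Since $\hat f\hat r=\hat f\circ R$ and $\lambda$ is bounded on $\Omega$,
$$
\mathcal E(\hat r)\le C\int_\Omega|f\hat r-f\circ R|\le C\int_\Omega\big[(\hat f-f)\circ R+(\hat f\circ R)\,\eta_n\big]\le\frac{C''}n+C''\int_\Omega\eta_n+C''\int_\Omega(f^0\circ R)\,\eta_n .
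$$
The first integral on the right tends to zero by dominated convergence, since $\bar f>0$ on $\Omega$.

In the second, put $y=x+tv$, which is an endpoint of $[x-t,x+t]$. Then $f^0\circ R\le\varrho_\vartheta(y)$, and for $y\in[0,1]$, (10) gives $\bar f\ge c\min(t,y,1-y)$. The region where this minimum is below $n^{-1/2}$ has mass $O(n^{-1/2})$ for $\varrho_\vartheta(y)\,\mathrm dy\,\mathrm dt$. Elsewhere $\eta_n=O(n^{-1/2})$. So $\mathcal E(\hat r)\to0$ as $n\to\infty$, uniformly in $\delta$ and $\vartheta$. Choose $n$ with $\mathcal E(\hat r)\le\varepsilon$.

*The queries.* Let $\hat r_0$ be the ratio obtained by deleting $f^0$ from $\hat f$. It does not depend on $\vartheta$. It agrees with $\hat r$ at $(t,x,v)$ unless $\varrho_\vartheta(x-t)>0$ or $\varrho_\vartheta(x+t)>0$.

Draw $\vartheta$ uniformly. For fixed $y$ we have $\mathbb P(\varrho_\vartheta(y)>0)\le2n\delta$. Run the algorithm on $\hat r_0$, so that its queries and its output are independent of $\vartheta$. With probability at least $1-2n\delta(2q+1)$, the density $\varrho_\vartheta$ vanishes at the output and at all the points $x\pm t$ of the queries. On this event, the run on $\hat r$ with the same random seed is identical, and its output misses $\{\varrho_\vartheta>0\}$. Some value of $\vartheta$ does at least as badly as the average. $\square$

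### D.3 Proof of Proposition 3

Consider one coordinate, and put $\xi=(X_t-X_0)/t$. In the time $\log t$, the pair $(\xi,V)$ is stationary and $\xi$ moves with speed $V-\xi$. Two solutions driven by the same $V$ converge to each other, so the stationary law is unique. Its density on $(-1,1)\times\{-1,1\}$ is
$$
k(\xi,v)\propto(1+v\xi)(1-\xi^2)^{\alpha-1}.
$$
Indeed, $\partial_\xi[(v-\xi)k(\xi,v)]=\alpha[k(\xi,-v)-k(\xi,v)]$, and the flux vanishes at $\xi=\pm1$. Thus $B=(1+V\xi)/2$ is independent of $V$ and has the law $\mathrm{Beta}(\alpha+1,\alpha)$. This is the law of the $(\alpha+1)$-th smallest of $2\alpha$ independent uniform variables.

The density $f_t$ is a mixture over $X_0$ of products of rescaled copies of $k$. It has the same null sets as $f_t\circ R_i$. So (3) holds on $[\delta,T]$, with backward rates $(\alpha/t)r_i$. By convexity of the positive part and Hoeffding's inequality,
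$$
\mathbb E\big[(r_i(t,Z_t)-3)_+\big]=\int(f_t\circ R_i-3f_t)_+\le\sum_v\int\big(k(\xi,-v)-3k(\xi,v)\big)_+\mathrm d\xi\le\mathbb P(B>3/4),
$$
$$
\mathbb P(B>3/4)=\mathbb P\big(\mathrm{Bin}(2\alpha,3/4)\le\alpha\big)\le e^{-\alpha/4}.
$$
We also have $|\min(\hat r_i,3)-r_i|\le|\hat r_i-r_i|+(r_i-3)_+$. On $[\delta,T]$, the last term of (5) is therefore at most $\mathcal E(\hat r)+d\alpha e^{-\alpha/4}\log(T/\delta)$.

Given $V$, the variable $\xi$ has a unimodal density bounded by $\alpha$. A shift by at most $1/T$ changes its law by at most $\alpha/T$ in total variation. Summing over the coordinates bounds the first term of (5) by $d\alpha/T$.

Finally, each coordinate proposes flips at rate $3\alpha/t$ and accepts them with probability $\min(\hat r_i,3)/3$. Each proposal costs one evaluation, and the mean number of proposals is $3d\alpha\log(T/\delta)$. $\square$
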